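# Diffusion Posterior Sampling is Intractable for a Fixed Texture at Constant Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Gupta, Jalal, Parulekar, Price and Xun showed that accurate scores do not suffice for fast posterior sampling. Their hard prior has a one-way function built into it, and their measurement noise vanishes as the dimension grows. We ask whether the prior needs to contain any cryptography.

It does not. We give one stationary prior, generated from white noise by a fixed nonlinear $2\times2$ filter, whose scores are approximated by a convolutional network with logarithmic receptive field. At any sufficiently small constant noise level, inpainting under this prior is intractable for some masks *if and only if* one-way functions exist in $\mathsf{NC}^1$. The one-way function appears only in the mask. The range of noise levels is optimal up to a constant factor: beyond that, every mask admits a polynomial-time sampler.

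## 1 Introduction

A diffusion model represents a distribution $p$ through its smoothed scores $s_\sigma=\nabla\log p_\sigma$, where $p_\sigma=p*\mathcal N(0,\sigma^2I)$. Once trained, it is meant to serve as a prior for many reconstruction tasks. In inpainting, a user chooses a mask $S$, supplies $y=x_S+\beta\,\mathcal N(0,I)$, and asks for a sample from $p(x\mid y)$.

Gupta et al. [GJP+24] proved that this can take superpolynomial time even when the scores have small networks. A sample from their prior encodes a string $z$ together with $f(z)$, for a one-way function $f$. The prior therefore has long-range dependence and a description that grows with the dimension $d$, and its score network evaluates $f$. They suggest looking for properties of the data that exclude such examples.

The obvious candidates are the properties of a simple texture. It has a short description and looks the same everywhere. Distant patches are independent, and a pixel can be denoised from its neighborhood. Such a prior seems to leave no room for a one-way function. Constant measurement noise seems to leave even less, since it corrupts a constant fraction of what is observed. This leads to our question:

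> If the prior is one fixed texture and the noise is one fixed constant, can the choice of mask alone make posterior sampling intractable?

We show that **it can**, and we identify exactly which assumption this takes.

**Precise statements.** The first two definitions are from [GJP+24].

**Definition 1.1 (Well-Modeled Distribution).** A distribution $p$ on $\mathbb R^d$ is *$C$-well-modeled* if its covariance has norm $O(1)$ and, for each $\sigma\in[d^{-C},d^C]$, some ReLU network $\hat s_\sigma$ with polynomial size and weights satisfies $\mathbb E_{p_\sigma}\|\hat s_\sigma-s_\sigma\|^2<d^{-C}\sigma^{-2}$.

**Definition 1.2 (Posterior Sampler).** An algorithm is a *$(\tau,\delta)$-posterior sampler* if, with probability at least $1-\delta$ over $y$, its output $\hat x$ can be coupled to $x'\sim p(\cdot\mid y)$ so that $\Pr[\|\hat x-x'\|>\tau]<\delta$.

**Definition 1.3 (Texture).** A *rule* is a function $\Phi:\{\pm1\}^{3\nu}\to\{\pm1\}^J$. Place independent uniform *seeds* $\omega_p\in\{\pm1\}^\nu$ at the locations $p$ of the $L\times L$ torus. The *texture* with rule $\Phi$ and contrast $\varepsilon\in(0,1]$ is the law of the image
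$$x_p=\big(\omega_p,\ \varepsilon\,\Phi(\omega_p,\omega_{p+(1,0)},\omega_{p+(0,1)})\big).$$
Its dimension is $d=(\nu+J)L^2$. A *mask* is a subset of these $d$ coordinates.

A texture is translation invariant, and sets of pixels at $\ell_\infty$ distance at least two are independent. Unfolding the channels of each pixel into a tile turns our problem into ordinary grayscale inpainting. Faint textures are easy for diffusion models.

**Theorem 1.4 (Textures are Well-Modeled).** For every rule there is $\varepsilon_0>0$ such that, for every $\varepsilon\le\varepsilon_0$, every $C$ and all large $L$, the texture is $C$-well-modeled. The score networks are convolutional, with receptive field of radius $O(\log d)$.

Our main result concerns one particular rule. Circuits, including $\mathsf{NC}^1$ circuits and adversaries, are nonuniform, and real numbers are supplied to polynomially many bits. In particular, a sampler may contain the score networks and may be tailored to the mask.

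**Theorem 1.5 (Lower Bound).** There are an explicit rule $\Phi^*$ and a constant $c_0>0$ such that, for all constants $\varepsilon\in(0,1]$ and $0<\beta\le c_0\varepsilon$, the following are equivalent.

1. There is a one-way function in $\mathsf{NC}^1$.
2. There are masks $(S_L)$ such that, for the texture $(\Phi^*,\varepsilon)$ with noise $\beta$, every polynomial-size circuit family fails to be a $(\frac1{10},\frac1{10})$-posterior sampler for all large $L$.

Only the value of $c_0$ can be improved.

**Theorem 1.6 (Upper Bound).** For every rule there is $C_0$ such that, whenever $\beta\ge C_0\varepsilon$, every mask admits a polynomial-time $(0,d^{-C})$-posterior sampler, for each constant $C$.

**Remark 1.7.** Our assumption is stronger than the existence of arbitrary one-way functions, which suffices in [GJP+24]. Theorem 1.5 shows that it is necessary here. It follows from the standard hardness assumptions for factoring, discrete logarithms or lattices; see [AIK06].

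## 2 Related Work

**Hardness of Posterior Sampling.** The closest result is [GJP+24], which uses noise $\beta=\Theta(1/\log^2d)$. We keep its idea of making the computed part of a sample too faint to matter until the seed is visible. Bruna and Han [BH24] and Moitra, Risteski and Rohatgi [MRR26] prove hardness for the uniform prior on the hypercube. They use worst-case quadratic tilts, whereas our $y$ is drawn from the model. Inpainting is trivial for their prior, as for any product distribution.

**Structured Priors.** Xun, Gupta and Price [XGP25] give a posterior sampler under local log-concavity. Gottwald et al. [GLM+25] show that log-concave sparse graphical models have approximately local scores. Our results show that local scores alone do not make posterior sampling easy.

**Local Cryptography.** Applebaum, Ishai and Kushilevitz construct one-way functions with constant input locality [AIK09], and ones computed by a single step of a two-dimensional cellular automaton [AIK10]. These constructions assume that decoding random linear codes is hard, and they concern noiseless outputs. Ours starts from any one-way function in $\mathsf{NC}^1$ and tolerates constant noise on every output.

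**Techniques.** We borrow randomization by group elements from [Kil88], constant-size encodings from [FKN94], and the use of noise to deliver one of two messages from [CK88]. Hashing near an entropy threshold comes from [IL89, HILL99], and isolation by random linear equations from [VV86]. Group synchronization on noisy grids is studied in [AMM+18]. Cluster swapping and disagreement percolation come from [vdB93, vdBM94].

## 3 Proof Overview – Lower Bound

Full proofs are in the appendices. By [AIK06], we may start from a one-way function $f$ on $n$ bits in which each output depends on four inputs.

**An initial attempt.** We could store $z$ in the seeds and let the mask expose features that compute $f(z)$. But an input of $f$ may be needed in many distant places, while a seed affects only three pixels. The seeds are independent, so we cannot make copies of it. Moreover, each feature is misread with constant probability, so a chain of features carries information only a short way.

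### 3.1 Lower Bound Instance

Although a mask cannot copy a value, it can copy an ambiguity. Let each seed contain an element $g_v$ of a finite group, and expose $g_v^{-1}g_{v'}$ for neighbors in a thick bar. Apart from small islands caused by noise, this determines the whole bar up to one common left multiplication. Exposing cosets where bars meet ties these ambiguities together.

We use the dihedral group of order eight. The remaining ambiguity then consists of a hidden string $t\in\mathbb F_2^n$ and a random word of a linear code. A local pair of *labels* $(\lambda(0),\lambda(1))$ for input $i$ is displayed as
$$(\lambda(t_i),\lambda(t_i+1))+\text{a two-bit pad taken from the codeword}.$$
Suppose the observation determines half $u_i$ of every pad for input $i$ and hides the other half. Then it reveals exactly the labels of $z=u+t$. We choose the labels so that these reveal $f(z)$ and nothing more.

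### 3.2 Revealing Half of Each Pad

The code must be invariant under exchanging the two halves, so we let chance select one. A *lock* has a key with two halves. We expose weak information about each key bit, together with a hash of each half. Depending on how informative the weak observations happen to be, a half is either determined (*open*) or yields a long uniform string (*closed*).

We set the hash length so that a half is closed with probability about $n^{-4}$. A lock with one closed half imposes one linear equation on $u$. Among $n^5/2$ locks, with probability $\Omega(n^{-1/2})$, exactly $n$ impose equations, those equations are independent, and all other halves are open. This selects a single point $u$.

### 3.3 Posterior Sampling Implies Inversion

In that case the observation can be simulated from $f(z)$. We must also show that a posterior sample yields a preimage. The hash length has no constant-factor slack, so the information available to the sampler must match the information used to set the threshold. We prove the match by exchanging clusters of disagreement between two posterior samples.

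### 3.4 Putting it all Together

The mask contains $n$ independent copies of the construction, so some copy selects a point with high probability. The inverter plants its challenge in a random copy. The converse implication follows from distributional inversion [IL89].

## 4 Proof Overview – Upper Bound

The posterior on seeds is a Markov random field. If the noise is much larger than $\varepsilon$, its interactions are weak at almost all locations. If the noise is $O(\varepsilon)$ and every coordinate is observed, almost all seeds are nearly determined by their own observations. In both cases the exceptional locations do not percolate. Marginals can then be computed from a box of side $O(\log d)$ by dynamic programming. The first case gives Theorem 1.6, and the two together give Theorem 1.4.

## 5 Conclusion and Future Work

A short description, stationarity, finite-range dependence, local scores and constant noise do not together guarantee fast inpainting. Our rule has a very large constant number of channels, and our masks are carefully designed. We do not know whether periodic or independent random masks can be hard for a fixed texture, or whether the transition in $\beta/\varepsilon$ is sharp.

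## A Lower Bound Instance

### A.1 The Rule

Let $V$ be the vector space of functions $\mathbb F_2\to\mathbb F_2$, and write $\xi^t(x)=\xi(x+t)$. We use a standard encoding in the style of [FKN94].

**Lemma A.1 (Labels).** For each $\psi:\mathbb F_2^4\to\mathbb F_2$ there are random $\lambda_1,\dots,\lambda_{100}\in V$, generated from 68 uniform bits, and fixed owners $i(l)\in[4]$ with the following property. The string $(\lambda_l(z_{i(l)}))_l$ determines $\psi(z)$, and its law depends only on $\psi(z)$.

*Proof.* Draw $r\in\mathbb F_2^4$ and bits $R_{i,v}$ for $i\in[4]$ and $v\in\mathbb F_2^4$. Put $T(v)=\psi(v+r)+\sum_iR_{i,v}$. When input $i$ equals $b$, it emits the 25 bits
$$b+r_i,\qquad (R_{i,v})_{v:\,v_i=b+r_i},\qquad T.$$
Each emitted bit, as a function of $b$, is one label. The emitted string contains the uniform point $v^*=z+r$ and all $R_{i,v^*}$, so it determines $\psi(z)$. The emitted $R$'s are uniform, and each $T(v)$ with $v\ne v^*$ is masked by its own unemitted bit. ∎

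Let $G$ be the group of the eight maps $(c,t):\xi\mapsto c+\xi^t$ on $V$, where $c\in V$ and $t\in\mathbb F_2$. Its product is $(c,t)(c',t')=(c+c'^{\,t},t+t')$. Each of the following sets is closed under products, and so is a subgroup.

| Subgroup | Conditions |
|---|---|
| $\mathsf{Sum}\le G^3$ | $t_1=t_2=t_3$ and $c_1=c_2+c_3$ |
| $\mathsf{Split}\le G^3$ | $t_1=t_2+t_3$ and $c_1(x+x')=c_2(x)+c_3(x')$ for all $x,x'$ |
| $\mathsf{Tie}\le G^2$ | $t_1=t_2$ |
| $\mathsf{Show}\le G$ | $c_1=0$ |

The seed at $p$ consists of *frames* $g_p^0,\dots,g_p^{100}\in G$, the 68 bits of Lemma A.1, and two bits that generate $\xi_p\in V$ with
$$\Pr[\xi_p=\xi]=\tfrac14\Big(1+\tfrac12(-1)^{\xi(0)}+\tfrac12(-1)^{\xi(1)}\Big).\tag{1}$$
We call the superscript of a frame its *layer*. The rule $\Phi^*$ outputs binary encodings of these *features*:

- **Wires:** $(g_p^l)^{-1}g_{p+e}^l$, for each layer $l$ and $e\in\{(1,0),(0,1)\}$.
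- **Links:** $(g_p^0)^{-1}g_p^l$, for each $l\ge1$.
- **Cosets:** $\Gamma\,(g_p^1,\dots,g_p^r)$, for each of the four subgroups $\Gamma\le G^r$.
- **Tap:** $(g_p^1)^{-1}\cdot\xi_p$.
- **Labels:** $\big((g_p^l)^{-1}\cdot\lambda_l\big)_{l=1}^{100}$, for each $\psi$.

Let $J$ be the total number of output bits. Define $\eta$ by $16\sqrt\eta=10^{-3}$, and choose $c_0$ so that $Je^{-1/(2c_0^2)}\le\eta$. For $\beta\le c_0\varepsilon$, each location independently has probability at most $\eta$ that some observed feature bit there has the wrong sign.

### A.2 From Programs to Masks

A *program* is a list of variables and gates. Each gate takes a list of variables as arguments, with repetition allowed. A gate is a *constraint* (one of the four subgroups), a *tap* (one argument), or a *$\psi$-gate* (100 arguments).

Fix a power of four $w$ and take a grid of $w\times w$ squares. Each gate gets a column of squares, its *vertical bar*. Each variable gets a row of squares, its *horizontal bar*. There is one extra row at the bottom, whose squares are the *tails* of the gates.

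Layer 0 of a horizontal bar *carries* its variable, and layer $l$ of a vertical bar carries the gate's $l$-th argument. A *site* is a location and layer that carries a variable. The mask exposes exactly:

1. the wires between neighboring sites in the same bar and layer;
2. link $l$ throughout the square where a gate meets the bar of its $l$-th argument;
3. the appropriate coset throughout the bar of each constraint;
4. the tap or $\psi$-label feature at the bottom left corner of the tail of each tap or $\psi$-gate.

The sites read in item 4 are *sources*. Write $Y$ for the noisy observation.

Let $\mathcal G$ be the group of assignments $\gamma=(\gamma_a)_a=(c_a,t_a)_a$ of elements of $G$ to the variables that satisfy all $\mathsf{Sum}$, $\mathsf{Split}$ and $\mathsf{Tie}$ gates. Let $\mathcal G_0\le\mathcal G$ also satisfy the $\mathsf{Show}$ gates. An assignment acts on frames by multiplying each site carrying $a$ on the left by $\gamma_a$. The features in items 1–3 are invariant under $\mathcal G_0$.

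For the analysis, draw a uniform $\gamma\in\mathcal G$ independently of everything else, and put $\tilde g=\gamma g$. Then $\tilde g$ is uniform and independent of $\gamma$. The exposed wires, links, and cosets other than $\mathsf{Show}$ are functions of $\tilde g$. At a site $v$ carrying $a$, the remaining features encode
$$\text{show: }\tilde g_v^{-1}\cdot c_a,\qquad \text{tap: }\tilde g_v^{-1}\cdot(c_a+\tilde\xi),\qquad \text{label: }\tilde g_v^{-1}\cdot(c_a+\lambda^{t_a}).\tag{2}$$
The first formula holds because $\mathsf{Show}$ is the stabilizer of $0\in V$. In the second, $\tilde\xi=\xi^{t_a}$, which has law (1) and is independent of $(\gamma,\tilde g)$.

### A.3 The Program for $f$

By [AIK06], a one-way function in $\mathsf{NC}^1$ yields a one-way function $f:\mathbb F_2^n\to\mathbb F_2^{n'}$ whose $o$-th output is a predicate $\psi_o$ of four inputs. We use $n$ separate $\psi_o$-gates for each $o$. These have $M=100nn'$ argument positions in total. Position $\ell$ has a label $\lambda_\ell$ and an owner $i(\ell)\in[n]$.

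Appendix C fixes integers $N,k,K,h$, nonzero vectors $\varphi_1,\dots,\varphi_N$ spanning $\mathbb F_2^n$, and matrices $H\in\mathbb F_2^{h\times K}$ and $H'\in\mathbb F_2^{M\times K}$.

Every variable has a *direction* in $\mathbb F_2^n$, and we name variables by their $c$-values. Sums are formed with $\mathsf{Sum}$ gates and keep their direction. An empty sum is written as $a+a$.

1. **Locks.** For each $j\in[N]$, create $Kk$ variables of direction $\varphi_j$, each with a tap. Add them in groups of $k$ to form the *key* $\kappa_j\in V^K$, whose *halves* are $\kappa_j(0),\kappa_j(1)\in\mathbb F_2^K$. Form $H\kappa_j$ and $A_j=H'\kappa_j\in V^M$. Attach a $\mathsf{Show}$ gate to each entry of $H\kappa_j$.
2. **Splitting.** Break up each $A_{j,\ell}$ with $\mathsf{Split}$ gates. A variable whose direction $\varphi$ has weight at least two is split into new variables of directions $\mathbf e_i$ and $\varphi+\mathbf e_i$, for some $i\in\operatorname{supp}\varphi$. Repeating this leaves one piece of direction $\mathbf e_i$ for each $i\in\operatorname{supp}\varphi_j$.
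3. **Pads.** Let $B_{\ell,i}$ be the sum over $j$ of the pieces of $A_{j,\ell}$ of direction $\mathbf e_i$. Show $B_{\ell,i}$ for $i\neq i(\ell)$. Use the *pad* $B_\ell=B_{\ell,i(\ell)}$ as the argument in position $\ell$.
4. **Ties.** Tie every two variables of equal direction.

The conditions on $t$-values say exactly that, for some $t\in\mathbb F_2^n$, each variable of direction $\varphi$ has $t$-value $\langle\varphi,t\rangle$. A uniform $\gamma\in\mathcal G$ therefore consists of a uniform $t$ and an independent $c$. To sample $c$, choose the tapped variables independently and uniformly, and choose one of the two solutions uniformly at each split. By construction,
$$\sum_iB_{\ell,i}(x_i)=\sum_jA_{j,\ell}(\langle\varphi_j,x\rangle)\qquad\text{for all }x\in\mathbb F_2^n.\tag{3}$$

The program's size will be bounded by a polynomial in $n$ that does not depend on $w$. We take $w=\Theta(\log n)$ with a sufficiently large constant.

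## B Lower Bound – Handling the Noise

Consider two seed configurations $\omega,\omega'$, each having the correct joint law with the same observation. Call a location *good* if its observed signs agree with the features of both configurations, and *bad* otherwise. Put $\Delta_v=g'_vg_v^{-1}$.

If the two configurations agree on a wire or link, then $\Delta$ is equal at its two ends. Hence $\Delta$ is constant along a nearest-neighbor path of good locations within one bar and layer.

Any $b$ given locations are all bad with probability at most $(2\sqrt\eta)^b$. Indeed, there are $2^b$ ways to blame each location on one configuration, and one of the two is blamed at least $b/2$ times.

Call a tail *clean* if a good path inside it joins its bottom left corner to its top edge.

**Lemma B.1 (Crossings).** An $a\times b$ rectangle fails to have a good path between its two sides of length $b$ with probability at most $a\,10^{-3b}$. Any $r$ given tails are all unclean with probability at most $100^{-r}$.

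*Proof.* By planar duality, failure gives a self-avoiding bad path across the rectangle in the other direction, with diagonal steps allowed. There are at most $a8^b$ choices for its first $b$ locations. This gives the bound $a(16\sqrt\eta)^b$.

In a tail, consider horizontal crossings of $[0,2^{j+1})\times[0,2^j)$ for even $j$ and vertical crossings of $[0,2^j)\times[0,2^{j+1})$ for odd $j$, where $2^{j+1}\le w$. Consecutive crossings intersect, so together they make the tail clean. The union bound over the bad paths that could block one of them is at most $\sum_j2^{j+1}10^{-3\cdot2^j}<1/100$. Bad paths in different tails are disjoint, so these bounds multiply. ∎

For a tapped variable $a$, let $O_a$ consist of the observations in the tail of its tap, together with $\tilde g$ on the layer-1 sites immediately above that tail. By (2), the pairs $(c_a,O_a)$ are independent and identically distributed. Their law does not depend on the program. Write $O=(O_a)_a$.

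**Lemma B.2 (Taps).** There are functions $\alpha_0,\alpha_1$ of $O_a$, equal in law, with $|\alpha_b|\le\frac12$ and $\mathbb E\alpha_b^2\ge\frac15$, such that
$$\Pr[c_a=c\mid O_a]=\tfrac14\big(1+\alpha_0(-1)^{c(0)}+\alpha_1(-1)^{c(1)}\big).$$
They can be approximated to any inverse-polynomial accuracy in polynomial time.

*Proof.* The observation $O_a$ depends on $c_a$ only through $c_a+\tilde\xi$. The posterior is therefore an average of translates of (1), which gives the formula and $|\alpha_b|\le\frac12$. Applying $(0,1)\in G$ to $c_a$, $\tilde\xi$ and $\tilde g$ preserves their law and all features in the tail. Thus $\alpha_0$ and $\alpha_1$ have the same law.

Resample $c_a$, $\tilde\xi$ and the frames in the tail conditionally on $O_a$. By Lemma B.1, the tail is clean for this pair of samples with probability at least $0.99$. In that case their frames, which agree above the tail, agree at the corner. Their values of $c_a+\tilde\xi$ then agree too. Since $\Pr[\tilde\xi(0)=0]=\frac34$, we can predict $c_a(0)$ from $O_a$ with probability at least $0.74$. Hence $\mathbb E|\alpha_0|\ge0.48$, and $\mathbb E\alpha_0^2\ge\frac15$.

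Finally, dynamic programming across the tail takes $2^{O(w)}=\operatorname{poly}(n)$ operations. ∎

A sampler sees only $Y$, and not the frames included in $O$. The next lemma shows that its samples nevertheless behave as though it had seen $O$.

For a $G$-valued field on a horizontal bar, call a value *dominant* if it is taken along both a left-right path and a top-bottom path. There is at most one dominant value, and it can be found in polynomial time.

**Lemma B.3 (Two Posterior Samples).** Draw $\omega'$ from the posterior given $Y$, conditionally independently of $(\omega,\gamma)$. Let $g'$ and $\lambda'$ be its frames and labels. One can define $\gamma'=(c',t')\in\mathcal G$ and $O'$ so that $(c',O')$ has the law of $(c,O)$, and so that the following hold with probability $1-O(n^{-10})$.

1. $O'=O$, and $c'_a=c_a$ for every shown variable $a$.
2. For each output $o$, one of its $\psi_o$-gates has $c'_a+\lambda'^{\,t'_a}=c_a+\lambda^{t_a}$ in all 100 positions.
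3. For each variable $a$, the dominant value of $\tilde g_v(g'_v)^{-1}$ on its bar is $\gamma'_a$.

*Proof.* Call $(\omega,\omega')$ *aligned* if $\Delta$ has a dominant value $\gamma^*_a$ on each horizontal bar and $\gamma^*\in\mathcal G_0$. For other pairs let $\gamma^*$ be the identity. Put $\gamma'=\gamma(\gamma^*)^{-1}$. This is uniform in $\mathcal G$ and independent of $(\omega,\omega',Y)$.

*The swap.* For an aligned pair, let $D$ be the set of sites where $g'\ne\gamma^*g$. Two sites are adjacent if some exposed feature reads both. On each component of $D$ that contains no source, replace $(g,g')$ by $((\gamma^*)^{-1}g',\gamma^*g)$. Leave unaligned pairs unchanged. This map preserves $D$ and $\gamma^*$, so it is an involution.

Consider an exposed feature that reads a changed site. It reads no source, so it is invariant under $\gamma^*$. All its sites in $D$ lie in one component and are changed, and at its other sites the replacement formula is the identity. Its values in the two configurations are therefore exchanged. Hence the swap preserves the product of the two likelihoods, and so preserves the law of the pair given $Y$.

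Let $\omega''$ be the second configuration after the swap. Then $(\omega'',Y,\gamma')$ has the law of $(\omega,Y,\gamma)$. Define $O'$ from the former as $O$ is defined from the latter. This proves the claim about laws.

*The likely event.* By Lemma B.1 and the choice of $w$, the following hold with probability $1-O(n^{-10})$:

- every bar has a good lengthwise crossing;
- every square has good crossings in both directions;
- every output $o$ has a gate with a clean tail.

Assume this event. Each horizontal bar then has a dominant value $\gamma_a^*$, taken along its good lengthwise crossing. The lengthwise crossing of a gate meets that of its $l$-th argument $a$ at a good location where link $l$ is exposed. So $\Delta=\gamma^*_a$ in layer $l$ along the gate's crossing. For a constraint, the two cosets agree on that crossing, so $\gamma^*$ satisfies the constraint.

The pair is therefore aligned, and item 3 follows from $\tilde g_v(g'_v)^{-1}=\gamma_a\Delta_v^{-1}$. For a shown variable, $\gamma_a^*$ fixes $0$, so $c'_a=\gamma'_a\cdot0=\gamma_a\cdot0=c_a$.

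The horizontal crossing of a tail meets the gate's lengthwise crossing, so it avoids $D$ in every layer. Components of $D$ that contain sources are thus confined to the tails. Outside the tails we get $g''=\gamma^*g$, and so $\gamma'g''=\gamma g$. This gives $O'=O$.

In a clean tail, the good path from the corner meets the horizontal crossing, so $g'=\gamma^*g$ at the corner. The corner is good, so $(g')^{-1}\cdot\lambda'=g^{-1}\cdot\lambda$ in each position. Hence $\gamma'_a\cdot\lambda'=\gamma_a\cdot\lambda$, which is item 2. ∎

## C Lower Bound – Analysis of the Locks

Set
$$N=\lfloor n^5/2\rfloor,\qquad k=\big\lceil2\log_2\big((M+n)n^{10}\big)\big\rceil,\qquad \mu=(\mathbb E\alpha_0^2)^k,\qquad K=\lceil2^k/\mu\rceil.$$
Lemma B.2 gives $K\le10^k=\operatorname{poly}(n)$.

Fourier coefficients multiply under convolution. So, given $O$, the key entries are independent, and each has a law of the form
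$$\tfrac14\big(1+\theta_0(-1)^{\kappa(0)}+\theta_1(-1)^{\kappa(1)}\big).\tag{4}$$
Here $\theta_b$ is a product of $k$ independent copies of $\alpha_b$. Thus $|\theta_b|\le2^{-k}$ and $\mathbb E\theta_b^2=\mu$.

For $x\in\mathbb F_2^K$, define the surprisal $I_{j,b}(x)=-\log_2\Pr[\kappa_j(b)=x\mid O]$. The *status* of half $(j,b)$ is *open* if $I_{j,b}(\kappa_j(b))\le h-n$, *closed* if $I_{j,b}(\kappa_j(b))\ge h+M+n$, and *undecided* otherwise.

Call $(c,O)$ *lucky* if exactly $n$ locks have one open and one closed half, the directions of those locks form a basis, and all other halves are open. There is then a unique $u\in\mathbb F_2^n$ such that half $(j,\langle\varphi_j,u\rangle)$ is open for every $j$. Otherwise put $u=0$.

**Lemma C.1.** One can choose $h=\operatorname{poly}(n)$, the $\varphi_j$, $H$ and $H'$ so that:

1. The probability of being lucky is $\Omega(n^{-1/2})$.
2. With probability $1-O(n^{-7})$, there are no $j$, $b$ and $x\ne\kappa_j(b)$ with $I_{j,b}(x)\le h-n$ and $Hx=H\kappa_j(b)$.
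3. Let $Z$ consist of $O$, all statuses, and the values of all halves that are not closed. Jointly with $Z$, the strings $(H\kappa_j(b),H'\kappa_j(b))$ of the closed halves are within $O(n^{-7})$ in total variation of independent uniform strings.

*Proof.* *Decoupling the halves.* Let $\mathbb Q$ be the law of the keys and $O$ obtained by replacing (4) with
$$\tfrac14\big(1+\theta_0(-1)^{\kappa(0)}\big)\big(1+\theta_1(-1)^{\kappa(1)}\big).$$
This has the same marginals, and makes all halves independent given $O$. The $\chi^2$-divergence of (4) from it is at most $4\theta_0^2\theta_1^2\le4^{1-k}\theta_0^2$. The total KL divergence is therefore at most $4^{1-k}NK\mu=O(N2^{-k})$. By Pinsker's inequality, working under $\mathbb Q$ costs $O(n^{-7})$ in total variation.

*Item 1.* Under $\mathbb Q$, put $X_b=\ln(1+\theta_b(-1)^{\kappa(b)})$ for one key entry. Taylor expansion gives
$$|X_b|=O(2^{-k}),\qquad \mathbb E[X_b\mid O]=O(\theta_b^2),\qquad \operatorname{Var}X_b=(1+o(1))\mu.$$
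Conditional independence gives $|\operatorname{Cov}(X_0,X_1)|=O(4^{-k}\mu)$.

The surprisal of a half is a sum of $K$ independent copies of $1-X_b/\ln2$. The two halves of a lock thus have a common mean $\bar I$, a common standard deviation $\varsigma=\Theta(2^{k/2})$, and correlation $o(1)$. The Berry–Esseen theorem applies to each surprisal and to their sum, with error $O(2^{-k/2})$.

Let $\zeta$ satisfy $\Pr[\mathcal N(0,1)>\zeta]=n^{-4}$, and take $h=\lceil\bar I+\zeta\varsigma\rceil$. A half is undecided with probability $O((M+n)2^{-k/2})=O(n^{-10})$, and closed with probability $n^{-4}+O(n^{-10})$. If both halves are closed, the sum of their surprisals exceeds its mean by at least $(\sqrt2-o(1))\zeta$ standard deviations. This has probability at most $n^{-8+o(1)}$.

So with probability $1-O(n^{-2})$, no half is undecided and no lock has two closed halves. The number of locks with one open and one closed half is binomial with mean $n+O(n^{-2})$, so it equals $n$ with probability $\Omega(n^{-1/2})$. Any $n$ independent uniform nonzero vectors form a basis with probability at least $\prod_{i\ge1}(1-2^{-i})>\frac14$. By averaging, some fixed choice of the $\varphi_j$ satisfies item 1, and this choice necessarily spans $\mathbb F_2^n$.

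*Items 2 and 3.* Draw $H$ and $H'$ uniformly. At most $2^{h-n}$ strings have surprisal at most $h-n$, so the expected failure probability in item 2 is at most $2N2^{-n}$.

Given $O$, restrict the law of a half to the values that make it closed. This is a measure of mass at most one, with atoms of size at most $2^{-(h+M+n)}$. By the leftover hash lemma [HILL99], its image under $(H,H')$ has expected $\ell_1$ distance at most
$$\big(2^{h+M}\cdot2^{-(h+M+n)}\big)^{1/2}=2^{-n/2}$$
from the uniform measure of the same mass. Under $\mathbb Q$ the halves are independent given $O$, so these errors add to at most $2N2^{-n/2}$. Fix $H,H'$ for which the sum of the errors in items 2 and 3 is at most its expectation. ∎

**Lemma C.2 (Hidden Halves).** Restrict to the lucky event. Up to total variation $O(n^{-7})$, the joint law of $O$, the statuses, the shown variables and the pads is invariant under flipping any subset of the bits $B_\ell(u_{i(\ell)}+1)$.

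*Proof.* These quantities are generated from $Z$, the hashes of the closed halves, and the choices at the splits. By Lemma C.1(3), we may take those hashes to be uniform. We show that the invariance is then exact.

Fix a lucky $Z$ and a position $\ell$. Write $\mathbf e_{i(\ell)}=\sum_{j\in T}\varphi_j$, where every lock in $T$ has a closed half. For each $j\in T$, modify $A_{j,\ell}$ and all variables split from it, adding the function $x\mapsto x+\langle\varphi,u\rangle$ to a variable of direction $\varphi$.

This respects the $\mathsf{Split}$ equations and changes only the closed half of $A_{j,\ell}$, so it preserves the distribution. It adds $x\mapsto x+u_{i(\ell)}$ to $B_\ell$, and leaves all other pads and all shown variables unchanged. ∎

## D Lower Bound – Putting it all Together

Put $z=u+t$. Since $t$ is uniform and independent of $c$, $\tilde g$, $O$ and the labels, so is $z$.

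**Lemma D.1 (A Posterior Sample Gives a Preimage).** In the setting of Lemma B.3, the probability that $(c,O)$ is lucky and $f(u+t')\ne f(z)$ is $O(n^{-7})$.

*Proof.* Assume the conclusions of Lemma B.3. Assume also that the event in Lemma C.1(2) holds for $(c',O')$, which has the law of $(c,O)$. We have $O'=O$ and $H\kappa'_j=H\kappa_j$. If half $(j,b)$ is open for $(c,O)$, then $\kappa'_j(b)=\kappa_j(b)$, since otherwise $x=\kappa_j(b)$ would violate that event.

The right side of (3) at $x=u$ is therefore the same for $c$ and $c'$. So are the shown terms on the left. It follows that $B'_\ell(u_{i(\ell)})=B_\ell(u_{i(\ell)})$ for every $\ell$.

For each output $o$, evaluate the identity in Lemma B.3(2) at $u_{i(\ell)}$ and cancel the pads. This gives
$$\lambda'_\ell\big((u+t')_{i(\ell)}\big)=\lambda_\ell\big(z_{i(\ell)}\big)$$
in all positions of one gate for $o$. By Lemma A.1, $f_o(u+t')=f_o(z)$. ∎

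**Lemma D.2 (Simulation).** Given $f(z)$, one can generate in polynomial time a triple consisting of $Y$, $u$, and $\tilde g$ on the horizontal bars. Restricted to the lucky event, its joint law with $z$ is within $O(n^{-7})$ of the true one.

*Proof.* Sample $c$, $\tilde g$, the $\tilde\xi$'s and the noise. These determine $O$. Using Lemma B.2, compute each surprisal to within 1 and compare it with $h$. On the lucky event this identifies the closed halves, and hence $u$.

By Lemma A.1, we can sample the bits $\lambda_\ell(z_{i(\ell)})$ from $f(z)$. Let $\hat\lambda_\ell\in V$ take the sampled value at $u_{i(\ell)}$ and the value 0 at $u_{i(\ell)}+1$. Compute the features by (2), with $\hat\lambda_\ell$ in place of $\lambda_\ell^{t_{i(\ell)}}$, and add the noise.

The true $\lambda_\ell^{t_{i(\ell)}}$ also takes the value $\lambda_\ell(z_{i(\ell)})$ at $u_{i(\ell)}$. Its other value is added to $B_\ell(u_{i(\ell)}+1)$, so by Lemma C.2 we may replace that value by 0. In both experiments, $Y$ is produced in the same way from $O$, the shown variables, the padded labels, and independent frames and noise. ∎

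**Proof of Theorem 1.5, (1) ⇒ (2).** Let $n=\lfloor L^\delta\rfloor$, with $\delta>0$ small enough that $n$ disjoint copies of our layout fit in the torus. Let $S_L$ be the union of their masks. The copies read disjoint seeds, so the posterior factors over them.

Suppose a polynomial-size circuit is a $(\frac1{10},\frac1{10})$-posterior sampler for infinitely many $L$. Using a coupling that depends only on the observation, the signs of its seed coordinates equal an exact posterior sample $\omega'$ with probability at least $0.8$.

For a given copy, define the following extraction step. Read frames $g'$ from the sampler's output, find the dominant values of $\tilde g(g')^{-1}$, read off their $t$-part $t'$, and output $u+t'$.

By Lemma C.1(1), some copy is lucky with probability $1-o(1)$. Lemmas B.3(3) and D.1 apply to all $n$ copies simultaneously with probability $1-o(1)$. So a uniformly random copy is lucky and yields a preimage of its $f(z)$ with probability at least $(0.8-o(1))/n$.

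Given a challenge $f(z)$, simulate a random copy by Lemma D.2, generate the other copies honestly, run the sampler, and extract. This inverts $f$ with probability at least $(0.8-o(1))/n-O(n^{-7})$ for infinitely many $n$, a contradiction. ∎

**Proof of Theorem 1.5, (2) ⇒ (1).** We use the following result. Suppose $F$ is in $\mathsf{NC}^1$ and, for every polynomial-size randomized circuit family $\mathsf I$ and all large lengths, the pair $(\mathsf I(F(r)),F(r))$ is more than $10^{-3}$ from $(r,F(r))$ in total variation, for uniform $r$. Then there is a one-way function in $\mathsf{NC}^1$. This is the transformation of [IL89], which can be carried out in $\mathsf{NC}^1$ [AIK06].

Let $[y]$ denote $y$ clipped to $[-d,d]$ and rounded to multiples of $d^{-2}$. Each coordinate of $[y]$ can be sampled, to total variation $d^{-2}$, from $O(1)$ seed bits and $O(\log d)$ fresh bits by table lookup. The resulting map $F$ from seeds and fresh bits to $[y]$ is in $\mathsf{NC}^1$.

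If (1) fails, some polynomial-size inverter for $F$ has error at most $10^{-3}$ for infinitely many $L$. Run it on $[y]$ and output the image $\hat x$ generated by the seeds it returns. Then $(\hat x,[y])$ is within $10^{-3}+O(1/d)$ of $(x,[y])$.

Because $\beta$ is constant, resampling $y$ uniformly within its rounding cell changes the law of $(x,y)$ by $O(1/d)$. Hence $(\hat x,y)$ is within $10^{-3}+O(1/d)$ of $(x,y)$. By Markov's inequality this is a $(\frac1{10},\frac1{10})$-posterior sampler, so (2) fails. ∎

## E Upper Bound and Score Approximation

Fix any rule. For a mask $S$ and noise level $\sigma$, the posterior on seeds is proportional to
$$\exp\Big(\sigma^{-2}\sum_{i\in S}y_ix_i(\omega)\Big).$$
This is a Markov random field on the degree-six graph that joins locations read by a common feature. Let $\pi_p$ be the largest total variation distance between two conditional laws of $\omega_p$ given all other seeds.

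We use the theorem of van den Berg and Maes [vdBM94]. Retain each location $p$ independently with probability $\pi_p$. Then changing the boundary condition outside a region changes the marginal on a subset by at most the probability that a retained path joins that subset to the boundary.

**Lemma E.1 (Locality).** There are $C_0,\varepsilon_0>0$, depending only on the rule, with the following property. Suppose that either $\sigma\ge C_0\varepsilon$, or $\varepsilon\le\varepsilon_0$ and every coordinate is observed. Condition on any values of any set of seeds. Then additionally fixing all remaining seeds at $\ell_\infty$ distance greater than $\rho$ from $p$ changes the law of $x_p$ by at most $\delta_p(y)$ in total variation. Here $\delta_p$ does not depend on the conditioning, and $\mathbb E\,\delta_p\le3\cdot2^{-\rho}$.

*Proof.* Choose $q>0$ with $6(2q)^{1/7}\le\frac12$. The seed $\omega_p$ affects at most $\nu+3J$ coordinates. Let $E_p$ be the event that the noise is at most $R\sigma$ in absolute value on all of them, where the constant $R$ is chosen so that $\Pr[E_p]\ge1-q$. On $E_p$, the feature coordinates contribute at most
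$$\Lambda=3J\varepsilon(\varepsilon+R\sigma)/\sigma^2$$
in absolute value to the conditional log-weight of $\omega_p$.

If $\sigma\ge C_0\varepsilon$ with $C_0$ large, this gives $\pi_p\le4\Lambda\le q$.

Otherwise $\sigma<C_0\varepsilon_0$ and all seeds are observed. For small $\varepsilon_0$ we have $R\sigma\le\frac12$ and $2\Lambda\le1/(2\sigma^2)$. The seed coordinates then favor the true $\omega_p$ over every other value by at least $1/\sigma^2$ in log-weight. So $\pi_p\le2^\nu e^{-1/(2\sigma^2)}\le q$, again for small $\varepsilon_0$.

In both cases $\pi_p\le\min(1,q+\mathbf 1[E_p^c])$. The events $E_p$ at pairwise nonadjacent locations are independent, and any $\rho$ distinct locations include at least $\rho/7$ that are pairwise nonadjacent. A path from one of the three seeds of $x_p$ to the boundary has at least $\rho$ locations. The expected probability that such a path is retained is therefore at most $3\cdot6^\rho(2q)^{\rho/7}\le3\cdot2^{-\rho}$. Conditioning on seeds deletes vertices and does not increase any $\pi_p$. ∎

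For $\rho=O(\log d)$, these local marginals can be computed to inverse-polynomial accuracy by dynamic programming across the box, using $2^{O(\rho)}=\operatorname{poly}(d)$ states.

**Proof of Theorem 1.6.** Sample the seeds one at a time, each from its local marginal given the earlier ones. By Lemma E.1, the expected total variation error is at most $3L^22^{-\rho}$ plus rounding error. This is below $d^{-2C}$ for a suitable $\rho=O(\log d)$. Markov's inequality finishes the proof. ∎

**Proof of Theorem 1.4.** Each row of the covariance has $O(1)$ nonzero entries, all bounded by 1, so its norm is $O(1)$. Since $s_\sigma(y)=(\mathbb E[x\mid y]-y)/\sigma^2$, it suffices to approximate $\mathbb E[x\mid y]$ with mean squared error below $d^{-3C}$. By Lemma E.1, the local posterior means have error at most $12d\,2^{-\rho}$, which is $o(d^{-3C})$ for a suitable $\rho=O(\log d)$.

Each partial derivative of a local mean is a covariance divided by $\sigma^2$, and so is at most $d^{2C}$ in absolute value. Let $a=10C+10$. Rounding $y$ to a grid of spacing $d^{-a}$ in $[-d^a,d^a]$ therefore adds error $o(d^{-3C})$.

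Two ReLUs compare a coordinate with a grid point exactly, except on an interval of length $d^{-10a}$. The probability that some coordinate lies in such an interval, or outside $[-d^a,d^a]$, is $O(d^{1+C-8a})$. Feed the resulting bits to a polynomial-size Boolean circuit for the dynamic program, simulate its gates with ReLUs, and clip the outputs to $[-1,1]$. The exceptional event then also contributes $o(d^{-3C})$.

The network has polynomial size and weights, and it applies the same subnetwork to a box of radius $O(\log d)$ around every location. ∎
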